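\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\def\RR{\mathbb{R}}
\def\EE{\mathcal{E}}
\def\CC{\mathcal{C}}
\def\GG{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\LL{\mathcal{L}}
\def\xg{\mathbf{x}}
\def\zg{\mathbf{z}}
\def\Ag{\mathbf{A}}
\def\Dg{\mathbf{D}}
\def\Ig{\mathbf{I}}
\def\Mg{\mathbf{M}}
\def\Sg{\mathbf{S}}
\def\Ug{\mathbf{U}}
\def\Yg{\mathbf{Y}}
\def\Lg{\boldsymbol{\Lambda}}
\def\Mc{\widehat{\mathbf{M}}}
\def\eps{\varepsilon}

\begin{document}

\title{Uniform validity and sharp rates for the Wishart equivalence\\ of robust complex covariance matrix estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scale-invariant function of a complex $M$-estimate of scatter has the same Gaussian limit as for a Wishart matrix, up to a variance factor $\sigma_1$. Mahot, Pascal, Forster and Ovarlez proved this at each fixed elliptical distribution. This paper determines when it holds uniformly over all of them. We consider $N$ independent centered observations in a fixed dimension $m\ge2$, a Maronna weight $u(s)=\psi(s)/s$, and a $C^2$ function with a differential of full rank. The convergence is uniform if and only if $\psi$ is $C^1$ and $s\psi'(s)\to0$ at infinity. Writing $s\psi'(s)=W(\psi(s))$, the worst-case error is then at most a constant times the modulus of continuity of $W$ at $N^{-1/2}$. This order is exact when $W$ is concave or Lipschitz, and it is always exact conditionally on the radii. Huber's estimator fails the criterion, and no other variance factor repairs it. Over compound-Gaussian distributions, in contrast, every concave $\psi$, including Huber's, has the exact rate $N^{-1/2}$, although the matrix estimate is not even uniformly consistent there.
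\end{abstract}

\section{Introduction}
\label{sec:intro}

Adaptive detectors and direction finders are computed from an estimated covariance matrix, and many of them ignore its scale. When the noise distribution is unknown, the $M$-estimators of Maronna \cite{Maronna76} are a standard replacement for the Sample Covariance Matrix (SCM). Mahot, Pascal, Forster and Ovarlez \cite{Mahot13} extended two results of Tyler \cite{Tyler82,Tyler83} to complex elliptical data; see also \cite{Ollila12}. Their Theorem IV.1 states that the estimate is asymptotically Gaussian. Their Theorem IV.2 deduces that a scale-invariant function of it behaves as it would with a Wishart matrix, up to a factor $\sigma_1$. In practice, one treats $\sigma_1N$ robustly processed samples as $N$ Gaussian ones.

These theorems fix the distribution before letting $N$ grow. A user who does not know the distribution needs one sample size that suffices for all of them. The experiments of \cite{Mahot13} already raise this issue: Huber's estimator performs well there in K-distributed noise of shape $\nu=0.01$. We shall see that its scale is still random when $N$ is of order $\nu^{-2}$. In that regime, Theorem IV.1 of \cite{Mahot13} cannot explain the behavior of the detector.

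Later studies compare $M$-estimates with a coupled Wishart matrix at a fixed distribution \cite{Draskovic18}, or give approximation and concentration results in high dimension \cite{Couillet15,Romanov23}. The closest work on uniformity is by Dudley, Sidenko and Wang \cite[Prop.~22]{Dudley09}. They prove uniform asymptotic normality for Student weights, over classes where the scatter functional stays in a compact set and a tail condition holds. For location, uniformity over contamination neighborhoods is treated in \cite{Salibian04}. General Berry--Esseen bounds for $M$-estimators \cite{Shao22} require a nondegenerate Hessian. Here the Hessian degenerates in the scale direction, even within the K family. For Tyler's estimator \cite{Tyler87} the question does not arise, since that estimator ignores the radii.

The purpose of this paper is to find how far the two theorems of \cite{Mahot13} can be made uniform, in fixed dimension and for Maronna's weights. The first one cannot, whatever the weight. For the second one, applied to a $C^2$ function with a differential of full rank, we give a necessary and sufficient condition on the weight. No moment or tightness assumption is made on the data. We also bound the worst-case error, and we prove matching lower bounds for a class of weights that realizes every rate $N^{-\alpha/2}$, $0<\alpha\le1$. For Huber's weight, the $\sigma_1$ rule is uniformly valid over compound-Gaussian distributions but not over elliptical ones.

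The proofs borrow several tools. The upper bounds use geodesic convexity \cite{Auderset05,Dumbgen15} and an inequality of Shao and Zhang \cite{Shao22}. The lower bounds combine Le Cam's comparison of nearby distributions with an iteration due to Berens and Lorentz \cite{Berens72}. Our example for Huber's weight is in the spirit of Stigler's non-Gaussian limit for the trimmed mean at a gap in the support \cite{Stigler73}.

Section \ref{sec:back} describes the model and Section \ref{sec:known} recalls the known limit. Section \ref{sec:main} states and proves the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} concludes. The main technical lemma is proved in the Appendix.

We write $^H$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\LL(X)$ for the law of $X$. The space $\HH$ of traceless Hermitian $m\times m$ matrices carries the inner product $\langle\Ag,\Dg\rangle=\mathrm{tr}(\Ag\Dg)$. The symbol $Q_\nu$ denotes a Gamma variable with shape $\nu$ and unit scale. Throughout, $\eps=N^{-1/2}$. The positive constants $c,C,N_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the objects $m,u,H,\Lg$ introduced below, unless stated otherwise. We always assume $N\ge N_0$.

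\section{Background}
\label{sec:back}

\subsection{Elliptical and compound-Gaussian distributions}

Fix $m\ge2$ and a Hermitian positive-definite matrix $\Lg$. The observations are
\begin{equation}
\zg_n=e^{T_n/2}\Lg^{1/2}\xg_n,\qquad n=1,\dots,N.
\end{equation}
The $\xg_n$ are uniform on the unit sphere of $\mathbb{C}^m$, the $T_n$ have a law $G$ on $\RR$, and all these variables are independent. Conditioning on the radii means conditioning on $T_1,\dots,T_N$.

Let $\EE$ be the set of all $G$ with a density. It describes all the elliptical distributions of \cite{Mahot13}. Let $\CC\subset\EE$ be the set of laws of $\log(\tau Q_m)$, where the texture $\tau>0$ is arbitrary and independent of $Q_m$. It describes the compound-Gaussian distributions. The K-distribution of shape $\nu$ corresponds to $\tau=Q_\nu/\nu$.

The matrices $\Yg_n=\xg_n\xg_n^H-\Ig/m$ belong to $\HH$ and satisfy
\begin{equation}
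\label{eq:mom}
E[\Yg_n]=\mathbf 0,\qquad E[\langle\Yg_n,\Dg\rangle\Yg_n]=\frac{\Dg}{m(m+1)}\quad(\Dg\in\HH).
\end{equation}

\subsection{$M$-estimators of the scatter matrix}

The estimate $\Mc$ solves
\begin{equation}
\label{eq:M}
\Mc=\frac1N\sum_{n=1}^Nu\big(\zg_n^H\Mc^{-1}\zg_n\big)\zg_n\zg_n^H .
\end{equation}
Every weight in this paper satisfies Maronna's conditions:
\begin{itemize}
\item[-] $u$ is continuous, nonnegative and nonincreasing on $[0,\infty)$;
\item[-] $\psi(s)=su(s)$ is nondecreasing, $K=\sup\psi$ lies in $(m,\infty)$, and $\psi$ is strictly increasing where $\psi<K$.
\end{itemize}
The directions are almost surely in general position. Hence, whatever the radii, $\Mc$ exists and is unique once $(m-1)/N<1-m/K$ \cite{Maronna76,Kent91,Ollila12}. Rescaling the argument of $\psi$ only rescales $\Mc$, so we write Huber's weight as $\psi(s)=K\min(1,s)$.

Put $\phi(t)=\psi(e^t)$. This function is nondecreasing, with limits $0$ and $K$, and $e^{-t}\phi(t)$ is nonincreasing. Thus $\phi$ is $K$-Lipschitz and
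\begin{equation}
\label{eq:phi}
0\le\phi'\le\phi\ \text{ a.e.},\qquad e^{-|h|}\phi(t)\le\phi(t+h)\le e^{|h|}\phi(t).
\end{equation}
For $T\sim G$, the function $g(t)=E[\phi(T+t)]$ is strictly increasing where it is below $K$. Let $t_G$ be the unique root of $g(t)=m$. The population value of the estimate is $\Mg=e^{-t_G}\Lg$.

\section{Properties at a fixed distribution}
\label{sec:known}

\subsection{The factor $\sigma_1$}

Let $a=E[\phi(T+t_G)^2]\in[m^2,mK]$ and $b=g'(t_G)\in[0,m]$. The factor of \cite{Mahot13} is
\begin{equation}
\label{eq:sigma}
\sigma_1(G)=v(a,b),\qquad v(a,b)=\frac{m(m+1)\,a}{(m^2+b)^2}.
\end{equation}
It lies between $m/(m+1)$ and $\sigma_+=v(mK,0)=K(m+1)/m^2$.

Let $H$ be a measurable function from the positive-definite matrices to $\RR^r$, homogeneous of degree $0$. We assume throughout that $H$ is $C^2$ near $\Lg$, with a differential of rank $r$ at $\Lg$. An example is the Adaptive Normalized Matched Filter statistic for a fixed test vector, wherever its gradient is nonzero. For small $\Dg\in\HH$,
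\begin{equation}
\label{eq:H}
H(\Lg^{1/2}e^{\Dg}\Lg^{1/2})=H(\Lg)+J\Dg+O(\|\Dg\|^2),
\end{equation}
where $J:\HH\to\RR^r$ is linear and onto. After a linear change of coordinates in $\RR^r$, we may assume that $JJ^T$ is the identity. Set
\[
Z_N=\sqrt N\,\big(H(\Mc)-H(\Lg)\big),\qquad\gamma_\sigma=\mathcal N(\mathbf 0,\sigma\Ig_r).
\]
The conclusion of \cite[Thm.~IV.2]{Mahot13} is that $\LL(Z_N)\to\gamma_{\sigma_1(G)}$. The SCM of Gaussian data gives $\gamma_1$.

\subsection{Measures of the worst-case error}

Let $d(P,P')=\sup_B|P(B)-P'(B)|$, the supremum being over convex Borel sets. For a class $\GG$ of laws, define
\begin{align*}
\Delta_N(\GG)&=\sup_{G\in\GG}d\big(\LL(Z_N),\gamma_{\sigma_1(G)}\big),\\
\overline\Delta_N(\GG)&=\sup_{G\in\GG}E\Big[d\big(\LL(Z_N\mid T_1,\dots,T_N),\gamma_{\sigma_1(G)}\big)^2\Big]^{1/2}.
\end{align*}
The second quantity is the error conditionally on the radii, and $\Delta_N\le\overline\Delta_N\le1$. If $B_1$ is the unit ball and $\sigma,\sigma'\in[m/(m+1),\sigma_+]$, then
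\begin{equation}
\label{eq:ball}
c|\sigma-\sigma'|\le|\gamma_\sigma(B_1)-\gamma_{\sigma'}(B_1)|\le d(\gamma_\sigma,\gamma_{\sigma'})\le C|\sigma-\sigma'|.
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{Uniformity over all elliptical distributions}

Consider the condition
\begin{equation}
\label{eq:S}
\psi\in C^1(0,\infty)\quad\text{and}\quad\lim_{s\to\infty}s\psi'(s)=0.\tag{S}
\end{equation}
It holds if and only if there is a continuous function $W$ on $[0,K]$ such that
\begin{equation}
\label{eq:W}
s\psi'(s)=W(\psi(s)),\quad\text{that is,}\quad\phi'=W(\phi).
\end{equation}
Indeed, under (S) one takes $W=\phi'\circ\phi^{-1}$ on $(0,K)$ and $W(0)=W(K)=0$. Conversely, (\ref{eq:W}) makes $\phi'$ continuous with a limit at infinity, and this limit is $0$ because $\phi$ is bounded. We call $W$ the \emph{profile} of the weight. Its modulus of continuity is
\[
\omega(h)=\sup\{|W(y)-W(y')|:\ y,y'\in[0,K],\ |y-y'|\le h\}.
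\]

\begin{Thm}
\label{thm:main}
Let $u$ and $H$ be as in Sections \ref{sec:back} and \ref{sec:known}.
\begin{itemize}
\item[(i)] If (S) holds, then $\Delta_N(\EE)\to0$. If (S) fails, then $\liminf\Delta_N(\EE)>0$.
\item[(ii)] Under (S), $\Delta_N(\EE)\le\overline\Delta_N(\EE)\asymp\omega(N^{-1/2})$.
\item[(iii)] For $0<\alpha<1$, one has $\Delta_N(\EE)=O(N^{-\alpha/2})$ if and only if (S) holds and $W$ is H\"older continuous with exponent $\alpha$.
\item[(iv)] Assume (S). If $W$ is concave, or Lipschitz, or if $\omega(h)\asymp h^\alpha$ for some $0<\alpha<1$, then
\[
\Delta_N(\EE)\asymp\omega(N^{-1/2}).
\]
\end{itemize}
\end{Thm}

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Notations}

We expand $\Mc$ around a scale determined by the observed radii, since it may be far from $\Mg$. Let
\[
g_N(t)=\frac1N\sum_n\phi(T_n+t),
\]
and let $\hat t$ be the unique root of $g_N(t)=m$. Define
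\[
w_n=\phi(T_n+\hat t),\qquad\hat a=\frac1N\sum_nw_n^2,\qquad\Sg=\frac1N\sum_nw_n\Yg_n .
\]
The $w_n$ depend on the radii only. They lie in $[0,K]$ and their average is $m$. Finally, define $\eta\in\RR$ and $\Dg\in\HH$ by
\begin{equation}
\label{eq:param}
\Mc=e^{-\hat t-\eta}\,\Lg^{1/2}e^{\Dg}\Lg^{1/2}.
\end{equation}

We shall use the standard inequality
\begin{equation}
\label{eq:sub}
\omega(x)\le(1+x/h)\,\omega(h)\qquad(x\ge0,\ h>0).
\end{equation}
Since $W$ is not constant, it implies $\omega(h)\ge ch$ for $h\le1$.

\subsubsection{An intermediate result}

The next lemma needs no smoothness of the weight.

\begin{Lem}
\label{lem:fixed}
Fix arbitrary real numbers $T_1,\dots,T_N$. There is an event $\Omega$, invariant under a common unitary rotation of the $\xg_n$, such that $P(\Omega^c)\le Ce^{-c\sqrt N}$ and the following statements hold.
\begin{itemize}
\item[(a)] On $\Omega$, one has $\|\Sg\|\le N^{-1/4}$ and $|\eta|\le\|\Dg\|\le\big(\frac{m+1}m+CN^{-1/4}\big)\|\Sg\|$.
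\item[(b)] Let $b\in[0,m]$ and $\zeta\ge\eps$ be any numbers such that
\begin{equation}
\label{eq:hyp}
|g_N'(\hat t+h)-b|\le\zeta\,(1+|h|/\eps)\quad\text{for a.e. }|h|\le1 .
\end{equation}
There is a variable $V\ge1+\sqrt N\|\Sg\|$ with $E[V^6]\le C$ such that, on $\Omega$,
\begin{equation}
\label{eq:exp}
\Big\|Z_N-\frac{m(m+1)}{m^2+b}\sqrt N\,J\Sg\Big\|\le C\zeta V^3 .
\end{equation}
\item[(c)] Under (\ref{eq:hyp}), $d(\LL(Z_N),\gamma_{v(\hat a,b)})\le C\zeta$. The same bound holds for any other statistic that satisfies (\ref{eq:exp}) on $\Omega$.
\end{itemize}
\end{Lem}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\subsubsection{The upper bound}

Let $G\in\EE$, with $a$ and $b$ as in (\ref{eq:sigma}). The differences $w_n-\phi(T_n+t_G)$ all have the same sign. Hence
\[
|\hat a-a|\le2K|g_N(t_G)-m|+\Big|\frac1N\sum_n\phi(T_n+t_G)^2-a\Big|,
\]
and the right side is $O(\eps)$ in $L^2$. Suppose that (\ref{eq:hyp}) holds with this $b$ and with some function $\zeta\ge\eps$ of the radii. Then Lemma \ref{lem:fixed}(c) and (\ref{eq:ball}) give
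\begin{equation}
\label{eq:reduce}
E\Big[d\big(\LL(Z_N\mid T_1,\dots,T_N),\gamma_{\sigma_1(G)}\big)^2\Big]\le C\,E[\zeta^2].
\end{equation}

Now assume (S). Apply (\ref{eq:W}) and (\ref{eq:sub}) to each term of $g_N'$, and use again that the increments of $\phi$ have a common sign. This yields, for all $t,t'$,
\[
|g_N'(t)-g_N'(t')|\le\omega(\eps)\big(1+|g_N(t)-g_N(t')|/\eps\big).
\]
Take $t=\hat t+h$ and $t'=t_G$. Since $|g_N(\hat t+h)-m|\le K|h|$, condition (\ref{eq:hyp}) holds with
\[
\zeta=\eps+|g_N'(t_G)-b|+K\omega(\eps)\big(1+|g_N(t_G)-m|/\eps\big).
\]
Both $g_N'(t_G)-b$ and $g_N(t_G)-m$ are averages of bounded independent centered variables. Therefore
\begin{equation}
\label{eq:upper}
\overline\Delta_N(\EE)\le C\omega(\eps).
\end{equation}
No bound on $\hat t-t_G$ has been used.

\subsubsection{Two lower bounds}

The true law of $Z_N$ varies smoothly with the proportions in a mixture of radial laws. We construct mixtures along which $\sigma_1$ reproduces the profile, and has a corner where the profile ends.

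For a law $\mu$ on $\RR$, put $\chi(t)=\int\phi(t+x)\,\mu(dx)$. We consider three cases:
\begin{itemize}
\item[A.] $\mu$ has a density and $\GG=\EE$;
\item[B.] $\mu$ is the point mass at $0$, (S) holds and $\GG=\EE$;
\item[C.] $\mu=\LL(\log Q_m)$ and $\GG=\CC$.
\end{itemize}
If $\mu$ has a density, then $\chi'$ is uniformly continuous and integrable, so it vanishes at infinity. In all three cases, therefore, $\chi'=W_\mu(\chi)$ for a continuous $W_\mu$ that vanishes at $0$ and $K$. Let $\omega_\mu$ be its modulus of continuity. In case B, $W_\mu=W$.

\begin{Lem}
\label{lem:lower}
Let $0<h\le\eps$. In all three cases, with $C$ independent of $\mu$,
\begin{equation}
\label{eq:L1}
\omega_\mu(h)\le C\big(\Delta_N(\GG)+\sqrt N\,h\,\overline\Delta_N(\GG)+h\big).
\end{equation}
In cases B and C, one also has
\begin{equation}
\label{eq:L2}
h+W_\mu(K-h)\le C\big(\Delta_N(\GG)+Nh^2\,\overline\Delta_N(\GG)\big).
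\end{equation}
\end{Lem}

\begin{IEEEproof}
Let $p=\frac14\min(m/K,1-m/K)$. For $y\in[0,2K]$, define the probabilities
\[
\theta_1=(m-py)/K,\qquad\theta_0=p,\qquad\theta_{-1}=1-\theta_0-\theta_1 .
\]
All three are at least $p$. Draw a label $I\in\{1,0,-1\}$ with these probabilities and an independent $X\sim\mu$. Let $G_{y,L}$ be the law of $LI+X$. In case B, take $X$ uniform on $[0,1/L]$ instead, so that $G_{y,L}\in\EE$. Since $\phi$ and $\phi'$ are then uniformly continuous, this changes the identities (\ref{eq:levels}) below only by terms that vanish as $L\to\infty$.

\emph{The predicted variance.} Define $A$ by $A(\chi(t))=\int\phi(t+x)^2\mu(dx)$. By monotonicity of $\phi$, the function $A$ is well defined and $2K$-Lipschitz. It extends to $[0,K]$ with $A(0)=0$ and $A(K)=K^2$. For $G=G_{y,L}$, put $y_i=\chi(t_G+iL)$. Then $y_1\ge y_0\ge y_{-1}$ and
\begin{equation}
\label{eq:levels}
m=\sum_i\theta_iy_i,\qquad a=\sum_i\theta_iA(y_i),\qquad b=\sum_i\theta_iW_\mu(y_i).
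\end{equation}
As $L\to\infty$, every limit point satisfies $y_1=K$ or $y_0=0$. It also satisfies $y_0=K$ or $y_{-1}=0$. The first identity in (\ref{eq:levels}) then forces
\[
(y_1,y_0,y_{-1})\to
\begin{cases}
(K,\,y,\,0),&y\le K,\\
(K,\,K,\,p(y-K)/\theta_{-1}),&y>K.
\end{cases}
\]
Let $a(y)$, $b(y)$ and $\sigma(y)$ be the resulting limits of $a$, $b$ and $\sigma_1$. On $[0,K]$,
\begin{equation}
\label{eq:ab}
a(y)=K(m-py)+pA(y),\qquad b(y)=pW_\mu(y).
\end{equation}

\emph{The true law.} Fix $L$, and let $\Pi=P(Z_N\in B_1\mid T_1,\dots,T_N)$. This function of the radii does not depend on $y$. Put $F(y)=E_y[\Pi]$, where $E_y$ refers to $G_{y,L}$. The likelihood ratio of the labeled sample under $y+h$ with respect to $y$ is
\[
R_h=\prod_n\big(1+h\,s(I_n)\big),\qquad s(\pm1)=\mp\frac p{K\theta_{\pm1}},\quad s(0)=0.
\]
The score $s(I)$ is centered and has variance $\rho\le1$, so $E_y[R_hR_{h'}]=(1+\rho hh')^N$. For $h\le\eps$, it follows that
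\begin{align*}
E_y[(R_h-1)^2]&=(1+\rho h^2)^N-1\le CNh^2,\\
E_y[(R_h+R_{-h}-2)^2]&=2(1+\rho h^2)^N+2(1-\rho h^2)^N-4\le CN^2h^4 .
\end{align*}
The variables $R_h-1$ and $R_h+R_{-h}-2$ are centered. We may thus subtract $\gamma_{\sigma_1(G_{y,L})}(B_1)$ from $\Pi$ before applying the Cauchy--Schwarz inequality. Whenever the arguments lie in $[0,2K]$, this gives
\begin{align}
|F(y+h)-F(y)|&\le C\sqrt N\,h\,\overline\Delta_N,\label{eq:d1}\\
|F(y+h)+F(y-h)-2F(y)|&\le CNh^2\,\overline\Delta_N.\label{eq:d2}
\end{align}
Moreover, $|F(y)-\gamma_{\sigma_1(G_{y,L})}(B_1)|\le\Delta_N$ for every $y$ and $L$.

\emph{Comparison.} Let $y,y'\in[0,K]$ with $|y-y'|\le h$. Letting $L\to\infty$ in (\ref{eq:d1}) and using (\ref{eq:ball}), we get
\[
|\sigma(y)-\sigma(y')|\le C\big(\Delta_N+\sqrt N\,h\,\overline\Delta_N\big).
\]
By (\ref{eq:sigma}), $b$ is a Lipschitz function of $(a,\sigma_1)$. By (\ref{eq:ab}), $|a(y)-a(y')|\le Ch$. This proves (\ref{eq:L1}).

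For (\ref{eq:L2}), note that (\ref{eq:ab}) gives $\sigma(K)=\sigma_+$ and
\[
\sigma(K-h)\le v\big(mK,pW_\mu(K-h)\big)\le\sigma_+-cW_\mu(K-h).
\]
On the other side of $K$,
\[
a(K+h)=mK-pKh+\theta_{-1}A(ph/\theta_{-1}).
\]
In case B, $A(y)=y^2$. In case C, $A(y)=O(y^2)$ as $y\to0$, because $\phi(t)\le u(0)e^t$ and $\chi(t)\sim m\,u(0)e^t$ as $t\to-\infty$. In both cases,
\[
\sigma(K+h)\le v\big(a(K+h),0\big)\le\sigma_+-ch .
\]
The function $\sigma\mapsto\gamma_\sigma(B_1)$ is decreasing. By (\ref{eq:ball}), the second difference of $y\mapsto\gamma_{\sigma(y)}(B_1)$ at $K$ is therefore at least $c(h+W_\mu(K-h))$. By (\ref{eq:d2}), it is at most $4\Delta_N+CNh^2\overline\Delta_N$.
\end{IEEEproof}

\subsubsection{End of the proof}

(i) Sufficiency follows from (\ref{eq:upper}). Conversely, suppose that $\liminf\Delta_N(\EE)=0$. Let $\mu_j$ be uniform on $[0,1/j]$, with associated function $\chi_j$. In (\ref{eq:L1}), bound $\overline\Delta_N$ by $1$, choose $N$ so that $\Delta_N$ is small, and then choose $h$ small. This shows that the $W_{\mu_j}$ are equicontinuous. A subsequence converges uniformly to a continuous function $W$. Since $\chi_j\to\phi$ uniformly, we can pass to the limit in
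\[
\chi_j(t)-\chi_j(0)=\int_0^tW_{\mu_j}(\chi_j(x))\,dx .
\]
We obtain (\ref{eq:W}), and hence (S).

(ii) Use case B with $h=\eps$. Inequality (\ref{eq:L2}) gives $\eps\le C\overline\Delta_N$, and then (\ref{eq:L1}) gives $\omega(\eps)\le C\overline\Delta_N$. The reverse bound is (\ref{eq:upper}).

(iii) Sufficiency follows from (ii). For necessity, (S) holds by (i). Combining (\ref{eq:L1}) with (\ref{eq:upper}) gives
\begin{equation}
\label{eq:BL}
\omega(\delta\eps)\le C\Delta_N(\EE)+C\delta\,\omega(\eps),\qquad0<\delta\le1 .
\end{equation}
Take an integer $k\ge2$ with $Ck^{\alpha-1}\le1/2$, and put $N=k^{2j}$ and $\delta=1/k$. The numbers $x_j=k^{j\alpha}\omega(k^{-j})$ satisfy $x_{j+1}\le C'+x_j/2$ for large $j$. They are therefore bounded, and $\omega(h)=O(h^\alpha)$.

(iv) If $\omega(h)\asymp h^\alpha$, use (\ref{eq:BL}) with a small fixed $\delta$. In the other two cases,
\[
\omega(h)\le C\big(h+W(K-h)\big).
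\]
This is clear if $W$ is Lipschitz. If $W$ is concave, its slopes are at most $1$, since $W(y)\le y$. Its increments over a length $h'\le h$ then lie between $-W(K-h')\ge-W(K-h)-h$ and $h$. Now (\ref{eq:sub}), (\ref{eq:L2}) and (\ref{eq:upper}) give
\[
\tfrac12\delta\,\omega(\eps)\le\omega(\delta\eps)\le C\Delta_N(\EE)+C\delta^2\omega(\eps).
\]
A small fixed $\delta$ concludes the proof.\hfill$\blacksquare$

\subsection{Failure of every variance factor for Huber's estimator}

Huber's weight violates (S). Here the failure can be quantified, and it persists if $\sigma_1$ is replaced by any number depending on $G$ and $N$. Put $\sigma_-=v(mK,m)=K/(m+1)$, so that $\sigma_+/\sigma_-=(1+1/m)^2$.

\begin{Thm}
\label{thm:huber}
Let $\psi(s)=K\min(1,s)$ with $K>m$, and let $H$ be as in Section \ref{sec:known}. Then
\[
\Delta_N(\EE)\ge\tfrac12\,d(\gamma_{\sigma_-},\gamma_{\sigma_+})\quad\text{for every }N\ge N_0,
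\]
and
\[
\liminf_{N\to\infty}\ \sup_{G\in\EE}\ \inf_{\sigma>0}\ d\big(\LL(Z_N),\gamma_\sigma\big)>0 .
\]
\end{Thm}

\begin{IEEEproof}
Here $\phi(t)=K\min(1,e^t)$. Let $T$ be uniform on $[0,1/L]$ with probability $\theta$, and uniform on $[-L-1,-L]$ otherwise. We call these the strong and weak groups.

Let $L\to\infty$. If $\theta>m/K$, then eventually $T+t_G<0$ almost surely, so that $b=m$ and $a\to m^2/\theta$. If $\theta<m/K$, then eventually $\phi(T+t_G)=K$ on the strong group, so that $b\le m-\theta K$ and $a\ge\theta K^2$. Take $\theta=m/K\pm h$, and let $L\to\infty$ and then $h\to0$. The two values of $\sigma_1$ tend to $\sigma_-$ and $\sigma_+$. The two laws of the sample are within total variation distance $2Nh$. The triangle inequality proves the first claim.

For the second claim, take $\theta=m/K$ and $L=N$. If $N_1$ is the size of the strong group, then
\[
X_N=\sqrt N\,(KN_1/N-m)\overset d\longrightarrow\mathcal N\big(0,m(K-m)\big).
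\]
Fix $\lambda>1$. We condition on the radii in two situations, with $N$ large in terms of $\lambda$.

First suppose that $-\lambda\le X_N\le-1/\lambda$. Then $g_N(t)\le m-\eps/\lambda+Ke^{t-N}$, so $\hat t\ge N/2$. The strong terms of $g_N$ are constant on $[\hat t-1,\hat t+1]$. The weak terms contribute at most $\lambda\eps$ to $g_N(\hat t)$. By (\ref{eq:phi}), condition (\ref{eq:hyp}) holds with $b=0$ and $\zeta=e\lambda\eps$. Also $\hat a\to mK$. The conditional law of $Z_N$ thus tends to $\gamma_{\sigma_+}$, uniformly over these radii. Since $\lambda$ is arbitrary, every weak limit point $P$ of $\LL(Z_N)$ satisfies
\begin{equation}
\label{eq:dom}
P\ge\tfrac12\gamma_{\sigma_+}\quad\text{as measures.}
\end{equation}

Next suppose that $\lambda\le X_N\le2\lambda$. For $t\le-1/N$, one has $g_N(t)=e^t(m+X_N\eps+O(1/N))$. Hence $\hat t\sim-X_N\eps/m$ and $\hat a\to mK$. For $|h|\le\lambda\eps/(2m)$, one has $g_N'(\hat t+h)=me^h$. For larger $|h|$,
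\[
|g_N'(\hat t+h)-m|\le K\le(2mK/\lambda)\,|h|/\eps .
\]
So (\ref{eq:hyp}) holds with $b=m$ and $\zeta=C/\lambda$. By (\ref{eq:mom}) and (\ref{eq:exp}),
\begin{equation}
\label{eq:small}
E\big[\|Z_N\|^2\mathbf 1_\Omega\mid T_1,\dots,T_N\big]\le r\sigma_-+C/\lambda+o(1).
\end{equation}

Finally, for arbitrary radii, the conditional law of $\Dg\mathbf 1_\Omega$ is invariant under unitary conjugation. This action is irreducible on $\HH$, so the second moment operator of $\Dg\mathbf 1_\Omega$ is scalar. By (\ref{eq:mom}), the conditional mean of $N\|\Sg\|^2$ is at most $(m^2-1)K/(m+1)$. Lemma \ref{lem:fixed}(a) and (\ref{eq:H}) then give, uniformly in the radii,
\begin{equation}
\label{eq:all}
E\big[\|Z_N\|^2\mathbf 1_\Omega\mid T_1,\dots,T_N\big]\le r\sigma_++o(1).
\end{equation}

Fix $\lambda$ such that $r\sigma_-+C/\lambda<r\sigma_+$. The event $\lambda\le X_N\le2\lambda$ has a positive limiting probability. By (\ref{eq:small}) and (\ref{eq:all}), the laws of $Z_N$ are tight and every limit point has second moment strictly below $r\sigma_+$. But (\ref{eq:dom}) with $P=\gamma_\sigma$ forces $\sigma\ge\sigma_+$, by comparison of the tails. Thus no limit point is of the form $\gamma_\sigma$ with $\sigma\ge0$. If $d(\LL(Z_N),\gamma_{\sigma_N})$ tended to $0$ along a subsequence, tightness would bound $\sigma_N$ and produce such a limit point.
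\end{IEEEproof}

\subsection{The compound-Gaussian case}

The Gaussian factor of a compound-Gaussian vector smooths the corner of Huber's weight enough to restore the usual rate.

\begin{Thm}
\label{thm:cg}
Let $u$ and $H$ be as in Sections \ref{sec:back} and \ref{sec:known}, with $\psi$ concave. Then
\[
\Delta_N(\CC)\asymp\overline\Delta_N(\CC)\asymp N^{-1/2}.
\]
\end{Thm}

\begin{IEEEproof}
Let $\chi(t)=E[\psi(e^tQ_m)]$. The function $e^{-t}\chi'(t)=E[Q_m\psi'(e^tQ_m)]$ is nonincreasing, whereas
\[
e^{mt}\chi'(t)=\frac1{(m-1)!}\int\phi'(x)\,e^{mx}\exp(-e^{x-t})\,dx
\]
is nondecreasing. Hence $-m\chi'\le\chi''\le\chi'$. For $G\in\CC$, the function $g$ is a mixture of translates of $\chi$. It follows that
\[
|g'(t)-b|\le m\,|g(t)-m|\quad\text{for all }t.
\]
Let $e_N$ be the Kolmogorov distance between $G$ and the empirical law of the $T_n$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $E[e_N^2]\le C\eps^2$. By concavity, $\phi-\phi'$ is nondecreasing with values in $[0,K]$, and so is $\phi$. Thus $|g_N-g|\le Ke_N$ and $|g_N'-g'|\le2Ke_N$ almost everywhere. Consequently,
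\[
|g_N'(\hat t+h)-b|\le2Ke_N+mK(e_N+|h|).
\]
So (\ref{eq:hyp}) holds with $\zeta=C(\eps+e_N)$, and (\ref{eq:reduce}) gives $\overline\Delta_N(\CC)\le C\eps$.

For the lower bound, use (\ref{eq:L2}) in case C with $h=\delta\eps$. It gives $\delta\eps\le C\Delta_N(\CC)+C\delta^2\eps$, and it suffices to fix a small $\delta$.
\end{IEEEproof}

Theorem \ref{thm:cg} cannot be obtained by expanding $H$ around $\Mg$ as in \cite{Mahot13}. Indeed, $\Mc$ is not uniformly consistent over the K family, for any weight.

\begin{Thm}
\label{thm:K}
Let $u$ satisfy Maronna's conditions. Let the data be K-distributed with a shape $\nu=\nu_N$ such that $N\nu^2\to\lambda\in(0,\infty)$. Then
\[
\Mg^{-1/2}\Mc\Mg^{-1/2}\overset d\longrightarrow e^{X}\Ig,\qquad X\sim\mathcal N\Big(0,\frac m{\lambda(K-m)}\Big).
\]
\end{Thm}

\begin{IEEEproof}
By (\ref{eq:param}) and Lemma \ref{lem:fixed}(a), the left side equals $e^{t_G-\hat t}(\Ig+o_P(1))$. By scale equivariance, we may take $T=\log Q_\nu+\log Q_m$. Then $-\nu T$ converges in law to a standard exponential variable. Hence $g(s/\nu)\to K(1-e^{-s})$ for $s>0$, and $e^{-\nu t_G}\to1-m/K$. For fixed $s$, the variable $\phi(T+t_G+s)/K$ converges in law to a Bernoulli variable with mean $m/K$.

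The density of $\log Q_\nu$ is $f_\nu(x)=e^{\nu x}\exp(-e^x)/\Gamma(\nu)$. It is at most $C\nu$, and $f_\nu(x-t_G)/\nu\to1-m/K$ for each $x$. With $\chi(t)=E[\psi(e^tQ_m)]$, dominated convergence gives
\[
\frac{g'(t_G+s)}\nu=\int\chi'(x+s)\,\frac{f_\nu(x-t_G)}\nu\,dx\longrightarrow K-m ,
\]
and the left side is bounded. Therefore $\sqrt N(g(t_G+s)-m)\to\sqrt\lambda\,(K-m)s$. The central limit theorem for bounded triangular arrays now yields
\[
P(\hat t\le t_G+s)=P\big(g_N(t_G+s)\ge m\big)\longrightarrow\Phi\Big(s\sqrt{\lambda(K-m)/m}\Big),
\]
where $\Phi$ is the standard normal distribution function.
\end{IEEEproof}

\subsection{A data-driven factor}

For sufficiently smooth weights, the slow rates of Theorem \ref{thm:main} disappear if the factor is computed from the sample. Put $s_n=\zg_n^H\Mc^{-1}\zg_n$ and
\[
\hat\sigma_1=v\Big(\frac1N\sum_n\psi(s_n)^2,\ \frac1N\sum_ns_n\psi'(s_n)\Big).
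\]

\begin{Cor}
\label{cor:stud}
Assume that $\phi'$ is Lipschitz. Then $d(\LL(Z_N/\sqrt{\hat\sigma_1}),\gamma_1)\le CN^{-1/2}$ for every joint law of the radii, provided that they are independent of the directions.
\end{Cor}

\begin{IEEEproof}
Condition on the radii. Then (\ref{eq:hyp}) holds with $b=g_N'(\hat t)$ and $\zeta=C\eps$. On $\Omega$, one has $|\log s_n-T_n-\hat t|\le2\|\Dg\|\le C\eps V$. Hence $|\hat\sigma_1-v(\hat a,b)|\le C\eps V$. Both numbers lie in $[m/(m+1),\sigma_+]$, since the $\psi(s_n)$ average to $m$. Also $\|Z_N\|\le CV$ on $\Omega$. Thus $Z_N\sqrt{v(\hat a,b)/\hat\sigma_1}$ satisfies (\ref{eq:exp}), and Lemma \ref{lem:fixed}(c) applies.
\end{IEEEproof}

\section{Examples}
\label{sec:ex}

\subsection{Exact orders for some weights}

Each $\psi$ in the table below is concave, and the first three have concave profiles. We write $\bar y=1-y/K$. Theorems \ref{thm:main}--\ref{thm:cg} give the following exact orders.

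\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|}
\hline
$\psi(s)/K$ & $W(y)/K$ & $\Delta_N(\EE)$ & $\Delta_N(\CC)$\\
\hline
$s/(1+s)$ (Student) & $\bar y(1-\bar y)$ & $N^{-1/2}$ & $N^{-1/2}$\\
$1-e^{-s}$ & $\bar y\log(1/\bar y)$ & $N^{-1/2}\log N$ & $N^{-1/2}$\\
$1-(1-s)_+^k$, real $k>1$ & $k(\bar y^{1-1/k}-\bar y)$ & $N^{-(k-1)/(2k)}$ & $N^{-1/2}$\\
$\min(1,s)$ (Huber) & discontinuous & $1$ & $N^{-1/2}$\\
\hline
\end{tabular}
\end{center}

The second line shows that an analytic weight can miss the rate $N^{-1/2}$. In the third line, $k=2$ replaces Huber's ramp by a parabola and gives $N^{-1/4}$. For these two weights, Corollary \ref{cor:stud} recovers the bound $O(N^{-1/2})$.

\subsection{Huber's estimator with three sensors}

The tuning $m=3$, $q=0.75$ of \cite{Mahot13} corresponds to $K\approx4.47$, with $\sigma_1\approx1.067$ for Gaussian data. Here $\sigma_-\approx1.12$ and $\sigma_+\approx1.99$. For a scalar $H$, Theorem \ref{thm:huber} gives $\Delta_N(\EE)\ge0.069$, however large $N$ is.

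For K-distributed noise with $\nu=0.01$ and $N=1000$, the limit formula of Theorem \ref{thm:K} assigns to the scale of $\Mc$ a standard deviation of about $20$ dB. The bound of Theorem \ref{thm:cg} for scale-invariant statistics does not depend on $\nu$ at all. This agrees with the stable detector variance reported in \cite{Mahot13}.

\section{Conclusion}
\label{sec:conc}

In fixed dimension, for Maronna's weights and for $C^2$ scale-invariant functions with a differential of full rank, the $\sigma_1$ rule holds uniformly over elliptical distributions exactly under condition (S). The modulus of continuity of the profile then gives the exact order of the conditional error. It also gives the exact order of the unconditional error for the profiles of Theorem \ref{thm:main}(iv). For other profiles, we have obtained only the upper bound and the characterization of power rates for the unconditional error. Huber's estimator admits no uniformly valid variance factor over elliptical distributions. In compound-Gaussian noise, it obeys the $\sigma_1$ rule with a worst-case error of exact order $N^{-1/2}$.

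\appendix[Proof of Lemma \ref{lem:fixed}]

By equivariance, we may assume that $\Lg=\Ig$ and $\hat t=0$. Put $\ell_n(s)=\log(\xg_n^He^{-s\Dg}\xg_n)$, so that $|\ell_n(s)|\le s\|\Dg\|$ for $s\ge0$. With $\ell_n=\ell_n(1)$, equation (\ref{eq:M}) becomes
\begin{equation}
\label{eq:E}
e^{\Dg}=\frac1N\sum_n\phi(T_n+\eta+\ell_n)\,e^{-\ell_n}\,\xg_n\xg_n^H .
\end{equation}

\subsection{Localization}

Let $\beta_N=\frac m{m+1}-N^{-1/4}$. Define $\Omega$ as the event on which $\|\Sg\|\le N^{-1/4}$ and
\[
\frac1N\sum_nw_n\big[\xg_n^H\Ag^2\xg_n-(\xg_n^H\Ag\xg_n)^2\big]\ge\beta_N\|\Ag\|^2\quad\text{for all }\Ag\in\HH .
\]
By (\ref{eq:mom}), the left side has mean $\frac m{m+1}\|\Ag\|^2$. Apply Hoeffding's inequality to the coordinates of $\Sg$ and to the coefficients of this quadratic form. This gives $P(\Omega^c)\le Ce^{-c\sqrt N}$.

Multiply (\ref{eq:E}) by $e^{-\Dg}$, or by $\Dg e^{-\Dg}$, and take traces:
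\begin{equation}
\label{eq:tr}
\frac1N\sum_n\phi(T_n+\eta+\ell_n)=m,\qquad\frac1N\sum_n\phi(T_n+\eta+\ell_n)\,\ell_n'(1)=0 .
\end{equation}
The first identity gives $g_N(\eta-\|\Dg\|)\le m\le g_N(\eta+\|\Dg\|)$. Since $0$ is the only root of $g_N=m$, we obtain $|\eta|\le\|\Dg\|$.

On $[0,1]$, consider the Lipschitz function
\[
\Psi(s)=\frac1N\sum_n\phi\big(T_n+s\eta+\ell_n(s)\big)\big(\eta+\ell_n'(s)\big)-m\eta .
\]
One has $\Psi(0)=-\langle\Sg,\Dg\rangle$, and $\Psi(1)=0$ by (\ref{eq:tr}). Since $\phi$ is nondecreasing,
\[
\Psi'(s)\ge\frac1N\sum_n\phi\big(T_n+s\eta+\ell_n(s)\big)\,\ell_n''(s)\quad\text{a.e.}
\]
Let $d_i$ be the eigenvalues of $\Dg$, and let $x_{n,i}$ be the coordinates of $\xg_n$ in an orthonormal eigenbasis. Then $\ell_n''(s)$ is the variance of the $d_i$ under probabilities proportional to $|x_{n,i}|^2e^{-sd_i}$. Each of these probabilities is at least $e^{-2s\|\Dg\|}|x_{n,i}|^2$. Hence $\ell_n''(s)\ge e^{-2s\|\Dg\|}\ell_n''(0)$. By (\ref{eq:phi}), the factor $\phi(\cdot)$ is at least $e^{-2s\|\Dg\|}w_n$. On $\Omega$, therefore,
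\[
\Psi'(s)\ge\beta_N\,e^{-4s\|\Dg\|}\,\|\Dg\|^2 .
\]
Integrating over $[0,1]$ gives $1-e^{-4\|\Dg\|}\le4\|\Sg\|/\beta_N$. This proves (a).

\subsection{Expansion}

For the moment, regard $\vartheta=(\eta,\Dg)$ as a deterministic parameter with $|\vartheta|=|\eta|+\|\Dg\|\le1$. The functions
\[
f_n(\vartheta)=\phi(T_n+\eta+\ell_n)\,e^{-\ell_n}\,\Yg_n-w_n\Yg_n
\]
are $C$-Lipschitz and vanish at $0$. By (\ref{eq:hyp}), for $|h|\le1$,
\[
g_N(h)=m+bh+O\big(\zeta(\eps+h^2/\eps)\big).
\]
Moreover, $\ell_n=-\langle\Yg_n,\Dg\rangle+O(|\vartheta|^2)$. Using (\ref{eq:mom}) and $\zeta\ge\eps$, we find
\begin{equation}
\label{eq:mean}
\frac1N\sum_nE[f_n(\vartheta)]=E\big[g_N(\eta+\ell_1)e^{-\ell_1}\Yg_1\big]=\frac{m-b}{m(m+1)}\,\Dg+O\big(\zeta(\eps+|\vartheta|^2/\eps)\big).
\end{equation}

To control the fluctuations, define
\[
\Ug(\vartheta)=\frac1N\sum_n\big(f_n(\vartheta)-E[f_n(\vartheta)]\big),\qquad V=1+\sqrt N\|\Sg\|+\sup_{|\vartheta|\le1}\frac{\|\Ug(\vartheta)\|}{\eps^2+|\vartheta|^2}.
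\]
By Hoeffding's lemma, each coordinate of $\Ug(\vartheta)-\Ug(\vartheta')$ is sub-Gaussian with scale $C\eps|\vartheta-\vartheta'|$. Dudley's entropy bound \cite[Ch.~13]{BLM13}, in dimension $m^2$, gives
\[
E\sup_{|\vartheta|\le\rho}\|\Ug(\vartheta)\|\le C\eps\rho\qquad(\rho\le1).
\]
Summing over the shells of radii $2^j\eps$ yields $E[V]\le C$. Changing one $\xg_n$ changes $V$ by at most $C\eps$, because $|\vartheta|/(N(\eps^2+|\vartheta|^2))\le\eps$. McDiarmid's inequality then gives $E[V^6]\le C$.

Return now to the random value of $\vartheta$. On $\Omega$, it satisfies $|\vartheta|\le4\|\Sg\|\le\min(1,4\eps V)$. The traceless part of (\ref{eq:E}) reads
\[
\Dg+O(\|\Dg\|^2)=\Sg+\frac1N\sum_nf_n(\vartheta).
\]
By (\ref{eq:mean}) and the definition of $V$, it follows that
\[
\frac{m^2+b}{m(m+1)}\,\Dg=\Sg+O(\eps\zeta V^3).
\]
Together with (\ref{eq:H}), this proves (b).

\subsection{Normal approximation}

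We use the following result of Shao and Zhang \cite[Thm.~2.1]{Shao22}. Let $\xg_1,\dots,\xg_N$ be independent. Let $\xi_n\in\RR^r$ be centered functions of $\xg_n$, whose sum $\xi$ has identity covariance. Let $Z$ be a statistic with $\|Z-\xi\|\le\Theta$, and let $\Theta_n$ be any variable independent of $\xg_n$. Then, with $C_r$ depending only on $r$,
\[
d(\LL(Z),\gamma_1)\le C_r\Big(\sum_nE\|\xi_n\|^3+E\big[\|\xi\|\,\Theta\big]+\sum_nE\big[\|\xi_n\|\,|\Theta-\Theta_n|\big]\Big).
\]

Take $\xi_n=\eps\sqrt{m(m+1)/\hat a}\;w_nJ\Yg_n$. Then $\|\xi_n\|\le C\eps$, and $\xi$ has identity covariance by (\ref{eq:mom}). Take $Z=Z_N/\sqrt{v(\hat a,b)}$ on $\Omega$, and $Z=\xi$ elsewhere. By (\ref{eq:exp}), we can choose $\Theta=C\zeta V^3$. Define $\Theta_n$ by replacing $\xg_n$ with a fixed unit vector in $\Theta$, so that $|\Theta-\Theta_n|\le C\zeta\eps V^2$.

The three terms of the bound are $O(\eps)$, $O(\zeta)$ and $O(\zeta)$. Adding $P(\Omega^c)\le C\eps$ proves the first statement of (c). The argument uses no property of $Z_N$ other than (\ref{eq:exp}), so it proves the second statement as well.\hfill$\blacksquare$

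\end{document}
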